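\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\bf Exact orders of global observability of an insect growth model\\ with known or unknown biological parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larvae of the black soldier fly, \emph{Hermetia illucens}, are farmed for protein, but their weight is not measured on line. For a three dimensional temperature model of the process, Tafat, Moreno and Streif proved that two derivatives of the measured temperatures determine the weight, provided that all parameters are known and satisfy an inequality. We remove first the inequality and then the knowledge of the five biological parameters. All parameters are positive, and the heat transfer parameters and the temperature response of the larvae remain known. With known parameters, three derivatives always determine the weight. With unknown biological parameters, and ingestion exceeding maintenance, the weight as a fraction of its final value is determined by seven derivatives, and in general not by six. If the larvae are also known to be growing, five derivatives determine this fraction together with every identifiable parameter combination, and four in general do not. The same numbers of exact heat readings suffice at arbitrary instants. The main tool is a contour integral that bounds how often two heat curves can meet.
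\end{abstract}

\section{Introduction}

The larvae of \emph{Hermetia illucens} turn organic waste into protein and are reared in climate controlled chambers. Dynamic models of their growth are available \cite{Pad20} and have been used to optimize production \cite{Pad23}. The resulting controllers need the dry weight of the larvae. Weighing disturbs the batch and is rarely done, so it is natural to ask whether the weight can be inferred from the heat that the larvae release.

This is a question of observability. The rank condition of Hermann and Krener \cite{HK77} answers it locally. A global answer requires a map built from the measurements that is injective on the whole domain, and the number of derivatives in this map governs the dimension of the associated observers \cite{BAA22,GK01}. General results of this kind involve genericity. Thus $2n+1$ samples suffice for generic systems of dimension $n$ \cite{Aey81}, and $2r+1$ generic experiments separate all distinguishable values of $r$ parameters in an analytic model \cite{Son02}. Algebraic algorithms decide identifiability at generic parameter values \cite{HOPY20}. Statements valid at every point usually come from the structure of the particular model, as in \cite{IME04,MD08}.

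The closest earlier work is that of Tafat, Moreno and Streif \cite{TMS24}, who derived the model recalled in Section~\ref{sec:model}. Their Theorem~1 shows that two derivatives of the outputs determine the weight $x_1$ if all parameters are known, positive, and satisfy
\begin{equation}\label{eq:delta}
\delta:=k_7-\Big(1-2\frac{k_3}{k_1}\Big)k_6\ \ge\ 0 .
\end{equation}
Their computation also shows that two derivatives fail when $\delta<0$, and it leaves observability in that case undecided. The same authors later developed super-twisting observers for the biomass \cite{TMS25,TMS26}. The one in \cite{TMS25} tolerates unknown growth dynamics. It uses a measured gas balance in which the weight appears linearly, multiplied by a known number of larvae.

Here we keep the model and the sensors of \cite{TMS24}. We drop \eqref{eq:delta}, and we allow the biological parameters $k_1,k_2,k_3,k_6,k_7$ to be unknown. This matters in practice: $k_6$ and $k_7$ are proportional to the number of larvae, and the growth parameters absorb conditions such as feed and moisture. Table~\ref{tab} gives the least number of derivatives in each situation. The same numbers of heat readings suffice at \emph{any} instants. During growth, for example, there are four effective unknowns and any five readings determine them, whereas \cite{Son02} calls for nine generic ones. Batches with $\delta<0$, which \eqref{eq:delta} excludes, turn out to need only four.

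\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|c|}
\hline
Unknown parameters & Weight & Determined & Derivatives & Theorem\\
\hline\hline
none & $x_1\in\R$ & $x_1$ & $2$ if $\delta\ge0$, \ $3$ if $\delta<0$ & \ref{thm:known}\\
$k_6,k_7$ & $0<x_1<K$ & $x_1,k_6,k_7$ & $3$ & \ref{thm:growth}\\
$k_1,k_2,k_3,k_6,k_7$ & $0<x_1<K$ & $x_1/K,\ a,\alpha,\beta$ & $5$ \ ($4$ where $\delta\le0$) & \ref{thm:growth}\\
$k_1,k_2,k_3,k_6,k_7$ & $x_1\in\R$ & $x_1/K$ & $7$ & \ref{thm:all}\\
\hline
\end{tabular}
\caption{Least number of output derivatives under Assumption~\ref{asm}. The last three rows require $k_1>k_3$. The final weight $K$ and the combinations $a,\alpha,\beta$ are defined in Section~\ref{sec:model}.}
\label{tab}
\end{table}

The proofs count the zeros of the difference of two heat curves. The main count is an instance of the classical variation diminishing property of the Cauchy kernel \cite{Kar68}. It uses the Stieltjes representation of $1/(1+Y^\gamma)$, known from dielectric relaxation \cite{CC41}. A related count for logistic functions and normal mixtures appears in \cite{Li26}. We prove the version we need directly.

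Section~\ref{sec:model} recalls the model and reduces it to a scalar equation. Section~\ref{sec:obs} contains the theorems and their proofs, and Section~\ref{sec:concl} discusses their limits.

\section{\emph{Hermetia illucens} temperature model}\label{sec:model}

\subsection{State space model}

The states are the dry weight per larva $x_1$, the temperature $x_2$ of the growing medium, and the air temperature $x_3$. The inputs are ventilation $u_1$, heating $u_2$, and the outside temperature $d$. The model of \cite{TMS24} is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_1&=r_T(x_2)f(x_1),\\
\dot x_2&=-k_4x_2+k_5x_3+r_T(x_2)h(x_1)-k_8d,\\
\dot x_3&=k_9x_2-k_{10}x_3+k_{11}u_2-k_{12}x_3u_1+k_{13}d+k_{12}du_1,
\end{aligned}
\end{equation}
with outputs $y_1=x_2$ and $y_2=x_3$, where
\[
f(x)=\Big(k_1\Big(1-\frac{x}{k_2}\Big)-k_3\Big)x,\qquad
h(x)=\Big(k_6\Big(1-\frac{x}{k_2}\Big)+k_7\Big)x .
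\]
Here $k_1$ and $k_3$ are the ingestion and maintenance rates, and $k_2$ is the weight at which assimilation stops. The coefficients $k_6$ and $k_7$ measure the heat of assimilation and of maintenance. The function $r_T$ is the temperature response of the larvae.

\begin{asm}\label{asm}
All $k_i$ are positive. The parameters $k_4,k_5,k_8,\dots,k_{13}$ are known. The function $r_T$ is known, smooth and positive. The inputs $u,d$ are smooth and measured.
\end{asm}

This assumption is in force throughout. Put
\[
a=k_1-k_3,\qquad \kappa=\frac{k_1}{k_2},\qquad c=\frac{k_2(k_6+k_7)}{2k_6},\qquad
\lambda=2\kappa c-a=k_3+\frac{k_1k_7}{k_6}>0 .
\]
Then $f(x)=ax-\kappa x^2$, and expansion around $c$ gives
\begin{equation}\label{eq:centre}
h(c+s)=h(c)-\frac{k_6}{k_2}s^2,\qquad
f(c+s)=f(c)-\lambda s-\kappa s^2,\qquad
f(c)=\kappa c^2-\lambda c=-\frac{k_1c}{2k_6}\,\delta .
\end{equation}

\subsection{Physiological time and metabolic heat}

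The physiological time $\tau(t)=\int_0^t r_T(y_1(s))\,ds$ is strictly increasing and is known from the measurements. A prime on a signal denotes $d/d\tau$. By \eqref{eq:model},
\begin{equation}\label{eq:q}
x_1'=f(x_1),\qquad q:=h(x_1)=\frac{\dot y_1+k_4y_1-k_5y_2+k_8d}{r_T(y_1)} .
\end{equation}
We call $q(\tau)$ the \emph{heat curve}. It is the quantity $\Omega_1$ of \cite{TMS24}. Neither $\tau$ nor the last expression in \eqref{eq:q} involves a biological parameter.

\subsection{Parameter combinations seen by the outputs}

Suppose that $k_1>k_3$, which is the condition for growth. Positive solutions then tend to the final weight $K=a/\kappa$. The relative weight $z=x_1/K$ satisfies
\begin{equation}\label{eq:z}
z'=az(1-z),\qquad q=\alpha z+\beta z(1-z),
\end{equation}
where
\[
\alpha=K\Big(k_7+\frac{k_3k_6}{k_1}\Big),\qquad \beta=Kk_6\Big(1-\frac{k_3}{k_1}\Big),\qquad \alpha-\beta=K\delta .
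\]
The output in \eqref{eq:z} has the Luedeking--Piret form \cite{LP59}. The temperatures depend on the initial weight and on the biological parameters only through
\[
\theta=(z_0,a,\alpha,\beta),\qquad z_0=z(0).
\]
Every positive quadruple $(K,a,\alpha,\beta)$ occurs. Indeed, choose $0<k_3<a\alpha/\beta$ and set $k_1=a+k_3$, $k_2=Kk_1/a$, $k_6=\beta k_1/(Ka)$ and $k_7=(\alpha-\beta k_3/a)/K$. So if all five parameters are unknown, $\theta$ is the most that the temperatures can reveal.

Two other forms of \eqref{eq:z} will be used. First, if $z_0\notin\{0,1\}$, then
\begin{equation}\label{eq:R}
X:=\frac{z}{1-z}=X_0e^{a\tau},\qquad q=R(X):=\frac{\alpha X}{1+X}+\frac{\beta X}{(1+X)^2}.
\end{equation}
Second, let $p_0=(\alpha+\beta)/(2\sqrt\beta)$, $p_1=(\alpha-\beta)/(2\sqrt\beta)$, $\mu=2a/\sqrt\beta$ and $p=p_0-\sqrt\beta\,z$. Then
\begin{equation}\label{eq:p}
z=\frac{p_0-p}{p_0-p_1},\qquad q=p_0^2-p^2,\qquad q'=\mu\,p\,(p_0-p)(p-p_1).
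\end{equation}
Conversely, every triple with $\mu>0$ and $|p_1|<p_0$ comes from positive parameters, namely $\sqrt\beta=p_0-p_1$, $\alpha=p_0^2-p_1^2$ and $a=\mu\sqrt\beta/2$.

\section{Observability analysis}\label{sec:obs}

The following definition treats derivatives and samples together.

\begin{dfn}[Scheme]
A \emph{scheme of order $m$} consists of instants $0=\tau_1<\dots<\tau_n$ and positive integers $m_1,\dots,m_n$ with sum $m$. Its observability map $\Omega$ sends the unknowns at $\tau=0$ to the $m$ \emph{readings}
\[
q^{(j)}(\tau_i),\qquad 1\le i\le n,\quad 0\le j<m_i .
\]
The scheme is called injective, or of full rank, when $\Omega$ is injective, or has a Jacobian of full column rank. The scheme with $n=1$ is the \emph{differential scheme}.
\end{dfn}

We only consider initial weights whose solutions exist up to $\tau_n$. This is no restriction if $n=1$ or $x_1(0)\ge0$.

Differentiating \eqref{eq:model} shows that $d^jy_1/dt^j$ equals $r_T(y_1)^jq^{(j-1)}$ plus a known function of $y,q,\dots,q^{(j-2)}$ and of the inputs and their derivatives. The derivative $d^jy_2/dt^j$ is a known function of these same arguments. Hence the outputs and their first $m$ time derivatives carry exactly the same information as $y$ and the differential scheme of order $m$. Injectivity of this scheme implies global instantaneous observability. Injectivity together with full rank is differential observability in the sense of \cite[Definition~3]{TMS24}.

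Zeros are always counted with multiplicity, and tildes refer to a second value of the unknowns. If two values have the same $m$ readings, then $\Delta=q-\tilde q$ has at least $m$ zeros. If $\Omega$ loses rank, then a nontrivial linear combination of the partial derivatives of $q$ with respect to the unknowns has at least $m$ zeros. All sufficiency statements below are proved by excluding these zeros.

\subsection{Known parameters}

\begin{thm}\label{thm:known}
Let all parameters be known and positive.
\begin{enumerate}
\item[(i)] Every scheme of order $3$ is injective in $x_1\in\R$.
\item[(ii)] If $\delta\ge0$, every scheme of order $2$ is injective. If $\delta<0$, no scheme of order $2$ is injective, even on $x_1>0$.
\item[(iii)] Every scheme of order at least $2$ has full rank everywhere, with one exception: if $\delta=0$, all schemes have rank zero at $x_1=c$.
\end{enumerate}
\end{thm}

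\begin{proof}
Write two distinct solutions of $x'=f(x)$ as $c+S+E$ and $c+S-E$. By uniqueness of solutions, $E$ never vanishes. From \eqref{eq:centre},
\begin{equation}\label{eq:SE}
\Delta=-\frac{4k_6}{k_2}SE,\qquad S'=f(c)-\lambda S-\kappa(S^2+E^2),\qquad E'=-(\lambda+2\kappa S)E .
\end{equation}
So $\Delta$ and $S$ have the same zeros.

(i) If $S\equiv0$, then $E^2$ is a nonzero constant and $E'=-\lambda E$, which is impossible. With $\phi(\tau)=\int_0^\tau e^{as}ds$, the solution starting at $x_0$ is $x_0(1+a\phi)/(1+\kappa x_0\phi)$. Hence $S$ is a nonzero polynomial of degree at most two in $\phi$, divided by a nonvanishing function. Since $\phi'>0$, it has at most two zeros.

(ii) Let $\delta\ge0$, so that $f(c)\le0$. At each zero of $S$ we have $S'=f(c)-\kappa E^2<0$. Thus $S$ has at most one zero.

Let $\delta<0$, so that $0<f(c)<\kappa c^2$, and start the two solutions at $c\pm E_0$. Then $S(0)=0$. For the differential scheme, $E_0=\sqrt{f(c)/\kappa}\in(0,c)$ gives $S'(0)=0$. Now consider two instants $0<\tau_2$. For $E_0=0$ we have $S(\tau_2)>0$, because $f(c)>0$. For $E_0=c$ we have $S(\tau_2)<0$, because $f(0)=0$ and $f(2c)=-2c\lambda<0$. So $S(\tau_2)=0$ for some $E_0\in(0,c)$.

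(iii) We have $\partial q/\partial x_0=-2(k_6/k_2)(x-c)\,\partial x/\partial x_0$, and $\partial x/\partial x_0>0$. If $f(c)\ne0$, then $x-c$ has at most one zero. If $f(c)=0$, it has none when $x_0\ne c$, and it vanishes identically when $x_0=c$.
\end{proof}

\begin{rem}
For the differential scheme, (ii) is the computation of \cite{TMS24}. By (iii), when \eqref{eq:delta} holds with equality, the theorem of \cite{TMS24} must be read as a statement about injectivity, since the rank drops at the equilibrium $c=K$.
\end{rem}

\subsection{Unknown parameters during growth}

The model is meant for growing larvae, that is, for $0<x_1<K$. The corresponding set of unknowns is
\[
\Theta=\{(z_0,a,\alpha,\beta):\ 0<z_0<1,\ \ a,\alpha,\beta>0\}.
\]
Recall that $\alpha-\beta$ has the sign of $\delta$.

\begin{thm}\label{thm:growth}
Let the biological parameters be unknown, with $k_1>k_3$ and $0<x_1<K$.
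\begin{enumerate}
\item[(i)] Every scheme of order $5$ is injective and of full rank on $\Theta$.
\item[(ii)] No scheme of order $4$ is injective on $\Theta$. More precisely, given such a scheme, $a>0$ and $\alpha>\beta>0$, there is a $z_0\in(0,1)$ such that $\Omega$ is injective on no neighbourhood of $(z_0,a,\alpha,\beta)$.
\item[(iii)] If $\theta\in\Theta$ has $\alpha\le\beta$, every scheme of order $4$ has full rank at $\theta$ and distinguishes $\theta$ from all other points of $\Theta$. No scheme of order $3$ is injective on a nonempty open subset of $\Theta$.
\item[(iv)] If $a$ is known, every scheme of order $3$ is injective and of full rank in $(z_0,\alpha,\beta)$, and no scheme of order $2$ is injective.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\theta\ne\tilde\theta$ be points of $\Theta$, labelled so that $a\le\tilde a$. Both heat curves are defined for all real $\tau$, and $X,\tilde X>0$. Steps 1--3 count the zeros of $\Delta$ on $\R$. Step 4 treats the rank and Step 5 the lower bounds.

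\medskip\noindent\emph{Step 1: if $a=\tilde a$, then $\Delta$ has at most two zeros.}
Here $\tilde X=X/\rho$ for a constant $\rho>0$. By \eqref{eq:R},
\begin{equation}\label{eq:cubic}
\Delta=\frac{X\,P(X)}{(X+1)^2(X+\rho)^2},\quad
P(X)=\big(\alpha(X+1)+\beta\big)(X+\rho)^2-\big(\tilde\alpha(X+\rho)+\tilde\beta\rho\big)(X+1)^2 .
\end{equation}
If $\rho\ne1$, then $P(-1)>0>P(-\rho)$. So $P$ has a negative root, and at most two positive ones. If $\rho=1$, then $(\alpha,\beta)\ne(\tilde\alpha,\tilde\beta)$, and $P$ is $(X+1)^2$ times a nonzero polynomial of degree at most one.

\medskip\noindent\emph{Step 2: if $a<\tilde a$, then $\Delta$ has at most four zeros, and at most three when $\alpha\le\beta$.}
Take $Y=\tilde X$ as the independent variable. Then $X=bY^\gamma$ with $b>0$ and $\gamma=a/\tilde a\in(0,1)$, and $\Delta$ becomes
\[
D(Y)=R(bY^\gamma)-\tilde R(Y).
\]
Continue $Y^\gamma$ to $\mathbb H=\{Y\ne0:\ 0\le\arg Y\le\pi\}$. On this set $0\le\arg(bY^\gamma)\le\pi\gamma<\pi$, so $R(bY^\gamma)$ has no pole. Also, $(1+Y)^2\tilde R(Y)$ is a real polynomial.

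For $Y<0$ we have $X=we^{i\pi\gamma}$ with $w=b|Y|^\gamma$. The number $z=X/(1+X)$ satisfies
\[
\im z=\frac{w\sin\pi\gamma}{|1+X|^2},\qquad 1-2\re z=\frac{1-w^2}{|1+X|^2}.
\]
Since $R=\alpha z+\beta z(1-z)$ has imaginary part $(\im z)\big(\alpha+\beta(1-2\re z)\big)$, we obtain
\begin{equation}\label{eq:im}
\im R(bY^\gamma)=\frac{w\sin\pi\gamma}{|1+X|^4}\Big[(\alpha-\beta)w^2+2\alpha w\cos\pi\gamma+\alpha+\beta\Big].
\end{equation}
Let $s$ be the number of sign changes of \eqref{eq:im} on $Y<0$. Clearly $s\le2$. If $\alpha\le\beta$, then $s\le1$, because the bracket either has degree at most one or has roots of opposite signs. Let $\Pi$ be the monic polynomial of degree $s$ whose roots are the points of sign change.

Suppose that $D$ has $s+3$ positive zeros $Y_1,\dots,Y_{s+3}$, and set
\begin{equation}\label{eq:F}
F(Y)=\frac{(1+Y)^2\,\Pi(Y)\,D(Y)}{Y\prod_i(Y-Y_i)} .
\end{equation}
The singularities at $-1$ and at the $Y_i$ are removable, so $F$ is holomorphic at every point of $\mathbb H$. Moreover $D=O(|Y|^\gamma)$ at $0$, and $D$ is bounded at infinity. Hence $F=O(|Y|^{\gamma-1})$ at $0$ and $F=O(|Y|^{-2})$ at infinity. Apply Cauchy's theorem to upper half-annuli whose radii tend to $0$ and $\infty$. The contributions of both arcs tend to zero, so $\int_{\R}F\,dY=0$. Since $F$ is real for $Y>0$, taking imaginary parts gives
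\[
\int_{-\infty}^0\frac{(1+Y)^2\,\Pi(Y)\,\im R(bY^\gamma)}{Y\prod_i(Y-Y_i)}\,dY=0 .
\]
By the choice of $\Pi$, the integrand has constant sign and only finitely many zeros. This is a contradiction, so $\Delta$ has at most $s+2$ zeros.

\medskip\noindent\emph{Step 3: if $a<\tilde a$, $\alpha>\beta$ and $\tilde\alpha\le\tilde\beta$, then $\Delta$ has at most three zeros.}
We use \eqref{eq:p}, where now $p_1>0\ge\tilde p_1$. We have $q'>0$ on $\R$, and $q$ increases from $0$ to $\alpha$. We have $\tilde q'>0$ exactly on the interval $I=(-\infty,\tau^*)$, $\tau^*\le\infty$, where $\tilde p>0$. On $I$, the curve $\tilde q$ increases from $0$ to $\tilde p_0^2$. Outside $I$ we have $\Delta'>0$, so at most one zero lies there.

Suppose that $\Delta$ has four zeros. Then at least three lie in $I$, and the common values $\ell$ of $q$ and $\tilde q$ at these zeros lie in $J=(0,\min\{\alpha,\tilde p_0^2\})$. On the increasing branches, $q'=G(q)$ and $\tilde q'=\tilde G(\tilde q)$, where
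\[
G(\ell)=\mu p(p_0-p)(p-p_1),\qquad p=\sqrt{p_0^2-\ell},\qquad G(0)=0,\qquad G'(0)=a,
\]
and likewise for $\tilde G$. Passing to inverse functions preserves the order of contact, so $q^{-1}-(\tilde q|_I)^{-1}$ has at least three zeros in $J$. Its derivative is $1/G-1/\tilde G$. By Rolle's theorem, $H=G-\tilde G$ has at least two zeros in $J$. We show that this is impossible.

First let $p_0\le\tilde p_0$. From $G/\ell=\mu p(p-p_1)/(p+p_0)$ we get
\[
-2\frac{d}{d\ell}\log\frac{G(\ell)}{\ell}=\frac{1}{p^2(1+p/p_0)}+\frac{1}{p(p-p_1)} .
\]
On $J$ we have $p\le\tilde p$, $\ p/p_0\le\tilde p/\tilde p_0$ and $0<p-p_1<\tilde p-\tilde p_1$. So the right side exceeds its counterpart with tildes. Hence $G/\tilde G$ decreases from its initial value $a/\tilde a<1$, and $H$ has no zero in $J$.

Now let $p_0>\tilde p_0$. Since also $H(0)=0$, Rolle's theorem gives points $\eta<\xi$ in $J$ with $H'(\eta)=0$ and $H''(\xi)=0$. Differentiation yields $G''=-\mu(3-p_0p_1/p^2)/(4p)$. Therefore $\tilde G''<0$ on $J$, and
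\[
\frac{G''}{\tilde G''}=\frac{\mu}{\tilde\mu}\cdot\frac{\tilde p}{p}\cdot\frac{3-p_0p_1/p^2}{3+\tilde p_0|\tilde p_1|/\tilde p^2}.
\]
As functions of $\ell$, the factors $\tilde p/p$ and $3-p_0p_1/p^2$ are strictly decreasing, and the last denominator is positive and nondecreasing. The ratio equals $1$ at $\xi$, so it exceeds $1$ on $(0,\xi)$. Thus $H''<0$ on $(0,\xi)$, and $H'(\eta)<H'(0)=a-\tilde a<0$. This contradicts $H'(\eta)=0$.

Steps 1--3 prove all the claims in (i), (iii) and (iv) that points are distinguished.

\medskip\noindent\emph{Step 4: the rank.}
Replace the coordinate $z_0$ by $\sigma=\log X_0$, and let $L(X)=\alpha+\beta+(\alpha-\beta)X$. By \eqref{eq:R},
\begin{equation}\label{eq:sens}
(\partial_\alpha q,\ \partial_\beta q,\ \partial_\sigma q,\ \partial_aq)
=\frac{X}{(1+X)^3}\Big((1+X)^2,\ \ 1+X,\ \ L(X),\ \ L(X)\frac{\log X-\sigma}{a}\Big).
\end{equation}
Since $L(-1)=2\beta\ne0$, the first three entries in parentheses form a basis of the polynomials of degree at most two. A nontrivial combination of them has at most two zeros. A combination that involves the fourth entry has, as its third derivative in $X$, a nonzero multiple of
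\begin{equation}\label{eq:g}
g'''(X)=\frac{2(\alpha+\beta)-(\alpha-\beta)X}{X^3},\qquad g(X):=L(X)\log X .
\end{equation}
This function has at most one positive zero, and none if $\alpha\le\beta$. By Rolle's theorem the combination has at most four zeros, and at most three if $\alpha\le\beta$. The rank claims follow.

\medskip\noindent\emph{Step 5: the lower bounds.}
Those in (iii) and (iv) hold because a nonempty open subset of $\R^{m+1}$ admits no continuous injection into $\R^m$.

For (ii), fix the scheme and $a,\alpha,\beta$, and let $\sigma$ vary. Let $X_1\le\dots\le X_4$ be the values $e^{\sigma+a\tau_i}$, each repeated $m_i$ times. The four readings of a function $X(1+X)^{-3}\psi(X)$ are obtained from the divided differences
\[
\psi[X_1],\quad \psi[X_1,X_2],\quad \psi[X_1,X_2,X_3],\quad \psi[X_1,\dots,X_4]
\]
by an invertible triangular matrix that depends continuously on $\sigma$. Express the columns \eqref{eq:sens} in these terms. The last row becomes $(0,0,0,g[X_1,\dots,X_4]/a)$, and the upper left $3\times3$ block is invertible. Hence the Jacobian determinant of $\Omega$ is a continuous nonvanishing function of $\sigma$ multiplied by
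\[
g[X_1,\dots,X_4]=g'''(\zeta)/6,\qquad\text{for some }\zeta\in[X_1,X_4].
\]
Because $\alpha>\beta$, \eqref{eq:g} shows that this factor is positive as $\sigma\to-\infty$ and negative as $\sigma\to+\infty$. The determinant is analytic in $\sigma$, so it takes both signs in every neighbourhood of some $\sigma^*$. An injective $C^1$ map from a ball of $\R^4$ into $\R^4$ either preserves or reverses orientation, so its Jacobian determinant cannot take both signs. This proves (ii), with $z_0$ corresponding to $\sigma^*$.
\end{proof}

\begin{rem}
By Step 1, two points confused in (ii) have different rates $a$. Their relative weights therefore differ at all instants but at most one. The failure of four readings thus affects the biomass itself.
\end{rem}

\subsection{Unknown parameters and arbitrary weight}

We now return to the full domain $x_1\in\R$ of \cite{TMS24}. Giving up the knowledge that the larvae are growing costs exactly two more derivatives.

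\begin{thm}\label{thm:all}
Let the biological parameters be unknown, with $k_1>k_3$, and let $z_0\in\R$.
\begin{enumerate}
\item[(i)] Every scheme of order $7$ determines $z_0$. On the set where $z_0\notin\{0,1\}$, it is injective and of full rank in $\theta$.
\item[(ii)] There are $\theta$ and $\tilde\theta$, with positive parameters and $0<\tilde z_0<1<z_0$, that have the same readings in the differential scheme of order $6$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) If $z_0=0$ then $q\equiv0$, and if $z_0=1$ then $q\equiv\alpha>0$. Otherwise $z'$ never vanishes and $q$ is quadratic in $z$, so $q$ minus any constant has at most two zeros. Hence three readings distinguish each of the two equilibria from every other value of $z_0$.

Now let $\theta\ne\tilde\theta$ with $z_0,\tilde z_0\notin\{0,1\}$ and $a\le\tilde a$. Formula \eqref{eq:R} holds with real $X,\tilde X\notin\{0,-1\}$ on the common interval of existence. If $a=\tilde a$, then \eqref{eq:cubic} holds with a real $\rho\neq0$. We have $P(-1)\ne0$ if $\rho\ne1$, and $P\not\equiv0$ as before if $\rho=1$. So $\Delta$ has at most three zeros.

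If $a<\tilde a$, write $\tilde X=\varepsilon Y$ with $Y>0$ and $\varepsilon=\pm1$. Then $X=bY^\gamma$ with a real $b\ne0$, and $D(Y)=R(bY^\gamma)-\tilde R(\varepsilon Y)$. In $\mathbb H$, the second term has only a double pole at $-\varepsilon$. The first term has no pole if $b>0$, and only a double pole at $Y^*=|b|^{-1/\gamma}$ if $b<0$. Formula \eqref{eq:im} is valid for either sign of $w=b|Y|^\gamma$, so again $s\le2$. Suppose that $\Delta$ has $s+5$ zeros. Use all of them in \eqref{eq:F}, and replace $(1+Y)^2$ by $(1+\varepsilon Y)^2(Y-Y^*)^2$. This factor cancels the poles and is nonnegative on $\R$, and the estimates for $F$ at $0$ and at infinity are unchanged. Step 2 then gives the same contradiction. Hence $\Delta$ has at most $s+4\le6$ zeros.

The rank claim follows from Step 4 with $\log|X|$ in place of $\log X$, since \eqref{eq:g} has at most one real zero.

\medskip
(ii) We construct two equations of the form \eqref{eq:p} whose right sides, as functions of $q$, have a difference with a fivefold zero. For $\omega\in[18,19]$ and a variable $v>0$, let
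\[
\nu=\sqrt{\frac{1+5\omega}{5+\omega}},\qquad p=v-\frac{\nu}{v},\qquad \tilde p=v+\frac{\nu}{v}.
\]
Define $Q(p)=-\mu p^2+Bp+C$ and $\tilde Q(\tilde p)=-\tilde\mu\tilde p^2+\tilde B\tilde p+\tilde C$ by
\begin{align*}
\mu&=\frac{\omega}{\nu^3}-1,& B&=\frac{5(1+\omega)}{\nu}-5-\omega,& C&=10+5\omega-\frac{5+10\omega}{\nu}-3\nu\mu,\\
\tilde\mu&=\frac{\omega}{\nu^3}+1,& \tilde B&=\frac{5(1+\omega)}{\nu}+5+\omega,& \tilde C&=-10-5\omega-\frac{5+10\omega}{\nu}+3\nu\tilde\mu .
\end{align*}
Then
\begin{equation}\label{eq:id}
p\,Q(p)-\tilde p\,\tilde Q(\tilde p)=2v^{-3}(v-1)^5(v-\omega).
\end{equation}
To check this, note that $1+5\omega=\nu^2(5+\omega)$, so the right side equals
\[
2(v^3+\omega v^{-3})-2(5+\omega)(v^2+\nu^2v^{-2})+2(10+5\omega)v+2(5+10\omega)v^{-1}-20(1+\omega).
\]
Now substitute $v^3-\nu^3v^{-3}=p^3+3\nu p$, \ $v^3+\nu^3v^{-3}=\tilde p^3-3\nu\tilde p$, \ $2(v^2+\nu^2v^{-2})=p^2+\tilde p^2$, \ $2v=\tilde p+p$, \ $2\nu/v=\tilde p-p$ and $1=(\tilde p^2-p^2)/(4\nu)$.

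Let $p_0=\omega-\nu/\omega$ and $\tilde p_0=\omega+\nu/\omega$ be the values at $v=\omega$. For all $\omega\in[18,19]$,
\[
1.98<\nu\le2,\qquad 1.25\le\mu<1.45,\qquad B\ge24.5,\qquad |C|<3,\qquad 17<p_0<\omega .
\]
For the bound on $C$, write $C=10-5/\nu-5\omega(2/\nu-1)-3\nu\mu$. The three subtracted terms lie in $[2.5,2.6]$, $[0,1]$ and $[7.4,8.7]$.

Consider $Q(p_0)=p_0(B-\mu p_0)+C$ as a function of $\omega$. At $\omega=18$ we have $\mu<1.32$, so $\mu p_0<23.8$ and $Q(p_0)>17\cdot0.7-3>0$. At $\omega=19$ we have $\nu=2$, $\mu=11/8$, $B=26$, $C=-3/4$ and $p_0=359/19$, so
\[
Q(p_0)=\frac{359}{19}\cdot\frac{3}{152}-\frac34<0 .
\]
Fix $\omega\in(18,19)$ with $Q(p_0)=0$. Then \eqref{eq:id} at $v=\omega$ gives $\tilde Q(\tilde p_0)=0$. Therefore
\[
Q(p)=\mu(p_0-p)(p-p_1),\qquad \tilde Q(\tilde p)=\tilde\mu(\tilde p_0-\tilde p)(\tilde p-\tilde p_1),
\]
where $|p_1|=|C|/(\mu p_0)<0.2$ and $\tilde p_0+\tilde p_1=\tilde B/\tilde\mu>0$.

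At $v=1$ we have $p=1-\nu<-0.98<p_1$, so $pQ(p)>0$. By \eqref{eq:id}, $\tilde Q(1+\nu)>0$. As $1+\nu<\tilde p_0$, this forces $\tilde p_1<1+\nu$. In particular $|p_1|<p_0$ and $|\tilde p_1|<\tilde p_0$, so both triples come from positive parameters. Take $1-\nu$ and $1+\nu$ as the initial values of $p$ and $\tilde p$ in \eqref{eq:p}. Then $z_0>1$ and $0<\tilde z_0<1$.

Since $\tilde p^2-p^2=4\nu$ for all $v$, the two heat levels coincide:
\[
\ell(v):=p_0^2-p^2=\tilde p_0^2-\tilde p^2 .
\]
At $v=1$ we have $d\ell/dv=2(\nu^2-1)\ne0$. Near $\tau=0$ the heat curves therefore solve smooth equations $q'=G(q)$ and $\tilde q'=\tilde G(\tilde q)$, where $G(\ell(v))=pQ(p)$ and $\tilde G(\ell(v))=\tilde p\tilde Q(\tilde p)$. Both start at $\ell(1)$. By \eqref{eq:id}, $G$ and $\tilde G$ agree there together with their first four derivatives. Hence $q^{(j)}(0)=\tilde q^{(j)}(0)$ for $j=0,\dots,5$.
\end{proof}

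\subsection{Consequences for biomass estimation}

Section~\ref{sec:model} showed that temperatures cannot fix the scale $K$ when all biological parameters are unknown. Little extra information is needed to do so.

\begin{cor}
Let $k_1>k_3$ and $0<x_1<K$. Any scheme of order $5$ determines the trajectory $x_1(\tau)$ if, in addition, $K$ is known, or $k_2$ and $k_3$ are known, or the larvae are weighed at one known value of $\tau$. If $k_1,k_2,k_3$ are known, any scheme of order $3$ determines $x_1$, $k_6$ and $k_7$, so the number of larvae need not be known.
\end{cor}

\begin{proof}
Theorem~\ref{thm:growth}(i) gives $a$ and $z(\tau)$, and $K=k_2a/(a+k_3)=x_1(\tau)/z(\tau)$. If $k_1,k_2,k_3$ are known, so are $a$ and $K$, and $(\alpha,\beta)$ is an invertible linear function of $(k_6,k_7)$. Then Theorem~\ref{thm:growth}(iv) applies.
\end{proof}

Differentiation of the measurements can also be avoided.

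\begin{cor}
Let $[s_i,t_i]$, $i=1,\dots,m$, be time intervals of positive length with disjoint interiors, within the period of measurement. Wherever Theorems~\ref{thm:known}--\ref{thm:all} state that every scheme of order $m$ distinguishes two values of the unknowns, the same is true of the $m$ heat balances
\[
\int_{\tau(s_i)}^{\tau(t_i)}q\,d\tau=y_1(t_i)-y_1(s_i)+\int_{s_i}^{t_i}\big(k_4y_1-k_5y_2+k_8d\big)\,dt .
\]
\end{cor}

\begin{proof}
The identity follows from \eqref{eq:q}. If the balances of two heat curves agree, then $\Delta$ vanishes in the interior of each interval, so it has $m$ zeros. The proofs above exclude this.
\end{proof}

\section{Conclusion}\label{sec:concl}

The temperature model of \cite{TMS24} is globally instantaneously observable for all positive parameters, and three derivatives are enough. If the biological parameters are unknown and $k_1>k_3$, five derivatives are necessary and sufficient during growth to recover the relative weight and all identifiable parameter combinations. For arbitrary weights, seven are necessary and sufficient to recover the relative weight.

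These numbers suffice for every choice of instants. The lower bound of five also holds for every choice of instants, while the lower bound of seven was proved only for derivatives. All results concern exact data, with known heat transfer parameters and a known temperature response. How to place the readings so as to limit the effect of noise is a question for further work.

\end{document}
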